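\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Alg}{\mathbf{A}}
\newcommand{\Var}{\mathcal{V}}
\newcommand{\CDP}{\mathcal{CDP}}
\newcommand{\RDP}{\mathcal{RDP}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\sm}{\smallsetminus}

\title{From Finite-Domain Diagnosis to Actual Causes:\\
A Complexity Trichotomy for Value Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The actual causes for a query answer are the members of the minimal diagnoses of an associated system. For conjunctive queries they are easy to find, because minimal conflicts have bounded size. We study arbitrary system descriptions over a finite domain. Fix a finite constraint language with equality and all constants. Let the description be exogenous, and let each endogenous tuple assume that one signal has one value, any value being allowed. We prove that deciding whether an assumption is an actual cause is in PTIME, NP-complete, or $\Sigma_2^p$-complete, according to a decidable algebraic criterion. In the tractable case, conflicts can be arbitrarily large, but they are captured by circuits of a matroid once boundedly many assumptions are fixed. For every prescribed set of assumable values, we also show that deciding responsibility at least $1/k$ is fixed-parameter tractable if the language is on the tractable side of the CSP dichotomy and minimal conflicts have bounded size, and W[1]-hard otherwise.
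\end{abstract}

\section{Introduction}

Suppose that some recorded values cannot all be right, given what is known about the system that produced them. A user will want to know which of them are to blame. Actual causality \cite{Meliou} gives a precise answer. An endogenous tuple is an \emph{actual cause} if, after some contingent deletions that leave the inconsistency in place, deleting the tuple removes it. The fewer contingent deletions are needed, the higher is the tuple's \emph{responsibility}.

Bertossi and Salimi \cite{BS} connected these notions with Reiter's \emph{consistency-based diagnosis} \cite{Reiter}: causes are the members of minimal diagnoses. For unions of conjunctive queries, they showed that causes can be computed in polynomial time, and that responsibility is fixed-parameter tractable. Both algorithms depend on the bounded size of minimal conflicts. They also pointed out how little was known about the complexity of decidable classes of diagnosis problems, and gave lower bounds for one such class \cite[Sec.~6.2]{BS}. Taking the connection beyond the propositional setting is proposed again in \cite{B26}.

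The question behind these results is \emph{which system descriptions allow causes to be found efficiently}. Bounded conflicts are not the whole answer, since parity equations have large conflicts and easy causes \cite{DH}. Nor is it enough that consistency be easy to test, as Horn clauses show. We answer the question for every finite constraint language with equality and constants, when the endogenous tuples are assumptions of the form ``signal $x$ has value $c$''. Our results are the following.

\begin{enumerate}
\item When every value may be assumed, the causality decision problem is in PTIME, NP-complete, or $\Sigma_2^p$-complete. The case that applies can be computed from the language (Theorem~\ref{thm:main}).

\item One algorithm solves all the tractable cases. It fixes a bounded number of assumptions, and then tests connectivity in a matroid over a finite field. It also covers languages that are neither linear nor of bounded conflict size (Example~\ref{ex:mixed}).

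\item For every nonempty set of assumable values, we classify the parameterized complexity of responsibility. Unless FPT${}={}$W[1], the hitting-set approach of \cite{BS} already reaches all the fixed-parameter tractable cases. The same boundary governs causality when an endogenous tuple records two values instead of one (Theorem~\ref{thm:fpt}).
\end{enumerate}

For two-element domains, the first result is essentially known from work on propositional circumscription and abduction \cite{EG,DH,NZ}. In particular, our last algorithmic step extends the polynomial-time inference of a literal from an affine formula, due to Durand and Hermann \cite{DH}. Related classifications concern Boolean minimal inference \cite{DHN}, minimal inference for conservative languages \cite{Wrona}, and relevance in Boolean abduction \cite{SMLF}. On arbitrary finite domains, Bova, Chen and Valeriote \cite{BCV} derived hardness of comparing formulas from the failure of congruence modularity. We borrow that idea, but for causality modularity is not sufficient: two further obstructions appear, neither of which exists on two elements. Our analysis of large conflicts builds on Barto's theorem \cite{Barto} and adapts the treatment of critical relations by Kearnes and Szendrei \cite{KS}.

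Section~\ref{sec:prel} fixes the setting and states the results we import. Section~\ref{sec:tri} presents the trichotomy. Sections~\ref{sec:hard} and~\ref{sec:alg} prove its lower and upper bounds. Section~\ref{sec:fpt} treats responsibility, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prel}

Throughout, $A$ is a finite set of \emph{values}. A \emph{language} $\Lang$ is a finite set of relations on $A$ that contains equality and the unary relation $\mathit{Val}_c=\{c\}$ for each $c\in A$. The language is fixed, so all complexity results are in data complexity.

\subsection{Causality, responsibility and diagnosis}

An \emph{instance} $D$ is a finite set of tuples $R(x_1,\dots,x_r)$ with $R\in\Lang$. Its database constants $x_i$ are called \emph{signals}. A \emph{solution} assigns values to the signals so that all the tuples hold. The monotone Boolean query $\mathcal{Q}_\Lang$ is true in $D$ when $D$ has no solution.

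The instance is partitioned into exogenous tuples $D^x$ and endogenous tuples $D^n$. The former are arbitrary, and hold the system description and the observations. The latter are tuples $\mathit{Val}_c(x)$, which we write as $x=c$ and call \emph{assumptions}. A set $X\subseteq D^n$ is \emph{consistent} if $D^x\cup X$ has a solution, and is a \emph{conflict} otherwise. A \emph{diagnosis} is the complement in $D^n$ of a consistent set. Minimality always refers to set inclusion.

An assumption $t$ is an \emph{actual cause} for $\mathcal{Q}_\Lang$ if there is a consistent $X$ such that $X\cup\{t\}$ is a conflict. Then $\Gamma=D^n\sm(X\cup\{t\})$ is a \emph{contingency set} for $t$. The \emph{responsibility} $\rho_D(t)$ is $1/(1+|\Gamma|)$ for a smallest such $\Gamma$, and is $0$ if there is none \cite{Meliou}. As in \cite{Reiter,BS}, the minimal diagnoses are the minimal hitting-sets of the minimal conflicts. So $t$ is a cause iff it belongs to a minimal conflict, iff it belongs to a minimal diagnosis. In that case $1/\rho_D(t)$ is the least size of a minimal diagnosis containing $t$.

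The \emph{causality decision problem} $\CDP(\Lang)$ asks, given $D$ and $t\in D^n$, whether $t$ is an actual cause.

\begin{example}\label{ex:reiter}
A finite-domain diagnosis problem in Reiter's sense has one signal $\mathit{Ab}(o)$ and one assumption $\mathit{Ab}(o)=0$ for each component $o$. The problem associated in \cite{BS} with a conjunctive query with $d$ atoms is of this kind. After grounding, its description consists of positive clauses with at most $d$ abnormality atoms.
\end{example}

\subsection{Polymorphisms}

A \emph{polymorphism} is an operation on $A$ that, applied coordinatewise, preserves each relation in $\Lang$. Let $\Alg$ be the algebra of all polymorphisms, and $\Var$ the variety it generates. All algebras below are finite members of $\Var$. They are idempotent, so singletons are subalgebras. We write $B\le C$ for a nonempty subalgebra. A \emph{factor} is a quotient of a subalgebra of $\Alg$. A relation $S\le\prod_i B_i$ is \emph{subdirect} if it projects onto every $B_i$. For $S\le B\times C$, the \emph{fiber} $S[b]$ is $\{y\mid (b,y)\in S\}$; it is a subalgebra when nonempty.

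\begin{remark}\label{rem:pp}
Every subalgebra of a finite power of $\Alg$ is definable from $\Lang$ by a conjunction with existentially quantified variables \cite{Geiger}. Every finite $K\in\Var$ is a quotient of such a subalgebra. So a reduction may use signals that range over $K$, represented by tuples of ordinary signals. It may impose on them, exogenously, any of a fixed finite collection of subalgebras of products. Assumptions must still concern ordinary signals.
\end{remark}

The algebra $\Alg$ is \emph{Taylor} if it has no two-element factor whose operations are all projections.

\begin{fact}[\cite{Bulatov,Zhuk}]\label{fact:csp}
The existence of a solution is decidable in PTIME if $\Alg$ is Taylor, and is NP-complete otherwise.
\end{fact}

A value $c$ is \emph{absorbing} if some polymorphism $f$ of arity at least two satisfies $f(c,\dots,c,a,c,\dots,c)=c$ for every $a\in A$ in every position.

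\begin{fact}[\cite{BB,KKMM}]\label{fact:abs}
Let $j_0,\dots,j_m$ be ternary polymorphisms with $j_i(c,a,c)=c$ for all $i$ and $a$. Suppose that $j_0$ is the first projection, $j_m$ is the third, and any two consecutive ones agree on all triples $(x,x,y)$ or on all triples $(x,y,y)$. Then $c$ is absorbing.
\end{fact}

\subsection{Congruence modularity}

We call $\Var$ \emph{modular} if the congruence lattices of all its members are modular. This implies that $\Alg$ is Taylor. By Gumm's Shifting Lemma \cite{Gumm}, $\Var$ is modular iff, in every member, all congruences with $\sigma\wedge\tau\le\gamma$ satisfy
\begin{equation}\label{eq:shift}
a\,\sigma\,b,\quad a'\,\sigma\,b',\quad a\,\tau\,a',\quad b\,\tau\,b',\quad a'\,\gamma\,b'
\quad\Longrightarrow\quad a\,\gamma\,b .
\end{equation}
The least and greatest congruences are denoted by $0$ and $1$, and the commutator by $[\cdot,\cdot]$. A congruence $\mu$ is \emph{central} if $[\mu,1]=0$. In a modular variety, an algebra is \emph{affine} if $[1,1]=0$. An algebra is \emph{nontrivial} if it has at least two elements.

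\begin{fact}[{\cite[Chs.~4 and~5]{FM}}]\label{fact:comm}
Let $\Var$ be modular.
\begin{enumerate}[(a)]
\item The commutator is symmetric, distributes over joins, and satisfies $[\sigma,\tau]\le\sigma\wedge\tau$. If $\mu$ is central in $B$, then $(\mu\vee\eta)/\eta$ is central in $B/\eta$.
\item There is a term $\dd$ with $\dd(x,x,y)=y$ such that, for every central congruence $\mu$ of an algebra $B$, we have $\dd(x,y,y)=x$ whenever $x\,\mu\,y$, and $\dd$ is a homomorphism from $\{(x,y,z)\in B^3\mid x\,\mu\,y\}$ to $B$.
\item An affine algebra is, for any choice of zero, an abelian group in which $\dd(x,y,z)=x-y+z$. Its operations have the form $\sum_i r_ix_i$, where the $r_i$ are group endomorphisms and, by idempotence, $\sum_i r_i=1$.
\item Subalgebras, quotients and finite products of affine algebras are affine. So is every class of a central congruence. All congruences of an affine algebra are central.
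\end{enumerate}
\end{fact}

\begin{fact}[{\cite{Barto}, with \cite{BIMMVW} and \cite[Thm.~3.5]{KS}}]\label{fact:par}
If $\Var$ is modular, then for some $k\ge2$ there is a $(k+3)$-ary polymorphism $P$ with
\[
P(x,x,y;\,z,y,\dots,y)=y,\qquad P(y,x,x;\,y,\dots,y,z,y,\dots,y)=y .
\]
In the second identity, $z$ may occupy any of the last $k-1$ positions.
\end{fact}

Facts~\ref{fact:abs} and~\ref{fact:par} both use the finiteness of $\Lang$.

\section{A Trichotomy for Actual Causes}\label{sec:tri}

\begin{definition}\label{def:tame}
The language $\Lang$ is \emph{tame} if the following hold.
\begin{enumerate}
\item[(T1)] $\Var$ is modular.
\item[(T2)] No factor has a central congruence $\mu$ with $0<\mu<1$.
\item[(T3)] Let $B_1,B_2\le\Alg$ have homomorphisms $\varphi_1,\varphi_2$ onto the same nontrivial affine algebra $K$. If $S\le B_1\times B_2$ is subdirect and $(\varphi_1\times\varphi_2)(S)=K^2$, then $S=B_1\times B_2$.
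\end{enumerate}
\end{definition}

Roughly, (T1) prevents an assumption from switching other constraints on. Condition (T2) prevents it from fixing a linear quantity together with an unrelated one. Condition (T3) prevents linearly independent assumptions from conflicting.

\begin{theorem}\label{thm:main}
Let $\Lang$ be a finite language on a finite domain, with equality and all constants, and let assumptions use arbitrary values.
\begin{enumerate}[(a)]
\item If $\Lang$ is tame, then $\CDP(\Lang)$ is in PTIME, and a contingency set for a cause can be computed in polynomial time.
\item If $\Alg$ is Taylor and $\Lang$ is not tame, then $\CDP(\Lang)$ is NP-complete.
\item If $\Alg$ is not Taylor, then $\CDP(\Lang)$ is $\Sigma_2^p$-complete.
\end{enumerate}
It is decidable, given $\Lang$, which case applies.
\end{theorem}

The proof is completed in Section~\ref{sec:proof}. We first illustrate the criterion. In the examples, equality and the constants are understood to be present.

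\begin{example}
On two values, (T2) and (T3) hold whenever (T1) does. By Post's classification, case (c) arises when all polymorphisms are projections. Case (b) arises when they are exactly the conjunctions or exactly the disjunctions, as for Horn or dual Horn clauses of width three. All other Boolean languages are tame, including those of Example~\ref{ex:reiter}.
\end{example}

\begin{example}
Take the relation $x+y=z$ on a nontrivial finite abelian group $G$. Then $\Alg$ is affine, and its congruences and subalgebras are given by the cosets of the fully invariant subgroups. So the language is tame iff $G$ is elementary abelian. Causes are easy for equations over $\mathbb{Z}_5$ or $\mathbb{Z}_2^2$, and NP-complete over $\mathbb{Z}_4$ or $\mathbb{Z}_6$.
\end{example}

\begin{example}\label{ex:mixed}
Let $A$ be the disjoint union of two \emph{modes}, $\mathbb{Z}_2$ and $\mathbb{Z}_3$. Take the relations ``$x,y,z$ have the same mode and $x+y=z$'' and ``$x,y$ are not both in $\mathbb{Z}_3$''. Let $f(x,y,z)$ be $x-y+z$ if all three modes agree, and otherwise the first of the two arguments of equal mode. This is a generalized majority-minority polymorphism, which gives (T1) \cite{BIMMVW}.

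A nontrivial subalgebra inside one mode is that whole mode, which is simple and affine. In a subalgebra that meets both modes, a congruence relating $a$ and $b$ of different modes is total, since it relates $f(a',a,b)=a'$ to $f(a',b,b)=b$ for every $a'$ in the mode of $a$, and symmetrically. So a nontrivial quotient keeps the modes apart. It is not affine, because $f$ acts as majority on the modes. If $a\ne a'$ have one mode in the quotient and $b$ has the other, then $f(a,b,b)=f(a',b,b)$ but $f(a,a,b)\ne f(a',a,b)$. By the term condition, no central congruence relates $a$ and $a'$. Thus (T2) holds, and so does (T3), since the maps $\varphi_i$ can only be bijections. The language is tame, although it is not linear and its conflicts are unbounded.
\end{example}

\section{Hard Causes from Selectors}\label{sec:hard}

In this section we obtain NP-hardness from a single kind of gadget, and then build that gadget from a failure of each of (T1)--(T3).

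\subsection{Selectors}

Fix an algebra $K$, an equivalence relation $\sim$ on it, and elements $\alpha\not\sim\beta$. Consider an instance with two distinguished pairs $(u_1,v_1)$ and $(u_2,v_2)$ of $K$-valued signals, called its \emph{edges}. The pairs $(\alpha,\alpha)$ and $(\beta,\beta)$ are \emph{loops}.

A set $X$ of endogenous tuples \emph{closes} edge $i$ if $u_i\sim v_i$ in every solution that satisfies $X$. It leaves edge $i$ \emph{open} if such a solution exists for every way of assigning a loop or $(\alpha,\beta)$ to edge $i$, and a loop to the other edge.

\begin{definition}
The instance is a \emph{selector} if:
\begin{enumerate}
\item[(S1)] every consistent set leaves some edge open;
\item[(S2)] for $i=1,2$, some consistent set $X_i$ closes edge $i$; and
\item[(S3)] for some $t\in X_1$, the set $X_1\sm\{t\}$ leaves edge $1$ open.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sel}
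If a selector exists, then $\CDP(\Lang)$ is NP-hard.
\end{lemma}

\begin{proof}
We reduce from satisfiability of a CNF formula with nonempty clauses $1,\dots,m$. We may assume that no clause contains complementary literals, and that every variable occurs with both signs.

For each pair of complementary literal occurrences, take a copy of the selector, and give one of its edges to each occurrence. Introduce $K$-valued signals $w_0,\dots,w_{m+1}$, with $w_0=\alpha$ and $w_{m+1}=\beta$ exogenous. For each occurrence in clause $j$, join its edges in series to form a directed path from $w_{j-1}$ to $w_j$. Finally, let $(w_m,w_{m+1})$ be edge $1$ of one more copy. In this last copy, $t$ is endogenous, $X_1\sm\{t\}$ is exogenous, and the other endogenous tuples are omitted. We claim that this $t$ is a cause iff the formula is satisfiable.

Given a satisfying assignment, let $X$ contain, from each copy but the last, the set $X_i$ that closes the edge of the true occurrence. By (S1) and (S3), $X$ has a solution in which every node of the network except $w_{m+1}$ is $\alpha$. Under $X\cup\{t\}$, a path of closed edges leads from $w_0$ to $w_{m+1}$, which would give $\alpha\sim\beta$. So $t$ is a cause.

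Conversely, let $X$ be consistent and $X\cup\{t\}$ a conflict. Call an occurrence \emph{active} if none of its edges is left open, in its own copy, by $X$. By (S1), complementary occurrences are not both active. It suffices to show that each clause has an active occurrence. If clause $j$ has none, choose an open edge on each of its paths. Assign $\alpha$ to all nodes before these edges, and $\beta$ to all nodes after them. The chosen edges receive $(\alpha,\beta)$, and all others receive loops. No copy has two chosen edges, since its edges belong to different clauses. By (S1) and the definition of openness, the assignment extends to a solution satisfying $X\cup\{t\}$, a contradiction.
\end{proof}

\subsection{Languages that are not modular}

We regard a binary relation as a graph, and ignore directions when speaking of components. The next notion is close to the local test for absorption in \cite{BK}.

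\begin{definition}
A \emph{switch at $c\in A$} is a relation $W\le\Alg\times K\times K$ such that $W[c]$ is reflexive on $K$, and some $(c',\alpha,\beta)\in W$ has $\alpha$ and $\beta$ in different components of $W[c]$. It is \emph{reflexive} if every nonempty fiber $W[a]$ is reflexive on $K$.
\end{definition}

For a switch, $\sim$ will mean ``in the same component of $W[c]$''. The definition also makes sense with $\Alg^m$ and a tuple $\bar c$ in place of $\Alg$ and $c$.

\begin{lemma}\label{lem:one}
If there is a switch at a tuple $\bar c\in A^m$, then there is one at some entry of $\bar c$. If the former is reflexive, so is the latter.
\end{lemma}

\begin{proof}
We use induction on $m$; let $m\ge2$. Call $(\bar a,u,v)\in W$ \emph{crossing} if $u$ and $v$ lie in different components of $W[\bar c]$. If some crossing triple has $a_1=c_1$, restrict $W$ to $a_1=c_1$, drop that coordinate, and use induction. Otherwise, project $W$ onto $(a_1,u,v)$. The fiber over $c_1$ then has the same components as $W[\bar c]$, so we have a switch at $c_1$. Both operations preserve reflexivity.
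\end{proof}

\begin{proposition}\label{prop:nonmod}
If (T1) fails, then a selector exists.
\end{proposition}

\begin{proof}
Let $F\le\Alg^{A^2}$ be the algebra of binary polymorphisms, which is generated by the projections $x$ and $y$. Let $W\le F^3$ be generated by
\[
(x,x,x),\quad(x,y,y),\quad(y,x,x),\quad(y,y,y),\quad(y,x,y).
\]
By idempotence, every fiber of $W$ is reflexive. An edge of $W[x]$ is a pair $(f(x,y,x,y,x),f(x,y,x,y,y))$, where $f$ is a term satisfying $f(x,x,y,y,y)=x$.

Suppose that $x$ and $y$ are connected in $W[x]$. We verify (\ref{eq:shift}), in the manner of \cite{DKS}. Under its hypotheses, for each such $f$,
\[
f(a,b,a,b,a)\ \ \tau\ \ f(a,b,a',b',a')\ \ \gamma\ \ f(a,b,a',b',b')\ \ \tau\ \ f(a,b,a,b,b).
\]
All four elements are $\sigma$-related to $a$, because $f(a,a,a',a',a')=a$. As $\sigma\wedge\tau\le\gamma$, the first and last are $\gamma$-related. Following the path from $x$ to $y$ gives $a\,\gamma\,b$. So $\Var$ is modular, contrary to the hypothesis.

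Hence $W$ is a reflexive switch at the tuple $x$. By Lemma~\ref{lem:one}, we may replace it by a reflexive switch at a value $c$, with $c',\alpha,\beta$ as in the definition. Take the assumptions $x_1=c$ and $x_2=c$, and the exogenous constraints
\[
W(x_1,u_1,v_1),\quad W(x_2,u_2,v_2),\quad W(x_1,\alpha,w),\quad W(x_2,w,\beta).
\]
The two assumptions conflict, since together they give $\alpha\sim w\sim\beta$. The first closes edge $1$ and leaves edge $2$ open: take $x_2=c'$ and $w=\alpha$. The second closes edge $2$ and leaves edge $1$ open: take $x_1=c'$ and $w=\beta$. The empty set therefore leaves both open. This is a selector.
\end{proof}

\subsection{Modular languages that are not tame}

The following consequence of (T2) will also be used by the algorithm.

\begin{lemma}\label{lem:fiber}
Assume (T1) and (T2).
\begin{enumerate}[(a)]
\item A factor with a nonzero central congruence is simple and affine. Every factor has at most one congruence with a nontrivial affine quotient.
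\item Let $B\le\Alg$, let $\varphi$ be a homomorphism from $B$ onto a nontrivial affine algebra $K$, and let $M$ be affine. If $T\le B\times M$ is subdirect and $(\varphi\times\mathrm{id})(T)=K\times M$, then $T=B\times M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (T2), a nonzero central congruence is $1$. The factor is then affine, all its congruences are central, and it is simple by (T2). If distinct congruences $\theta,\theta'$ had nontrivial affine quotients, the quotient by $\theta\wedge\theta'$ would be a nontrivial affine factor that is not simple.

(b) Applying $\dd$ to $(b',m_1),(b',m_2),(b,m)\in T$ gives $(b,m_1-m_2+m)\in T$. So all fibers of $T$ are cosets of one subgroup $M_0$. Fibers are subalgebras, so these cosets form a congruence of $M$, and $b\mapsto T[b]$ is a homomorphism onto $M/M_0$. By hypothesis, $b\mapsto(\varphi(b),T[b])$ maps $B$ onto $K\times M/M_0$. This affine factor is simple by (a), so $M_0=M$.
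\end{proof}

\begin{proposition}\label{prop:mod}
If (T1) holds but $\Lang$ is not tame, then a selector exists.
\end{proposition}

\begin{proof}
In both cases below, $K$ is a nontrivial affine algebra, $\sim$ is equality, $\alpha$ is the zero of $K$, and $\beta$ is any other element. By Fact~\ref{fact:comm}(c), addition and translations on $K$ are homomorphisms, so Remark~\ref{rem:pp} covers the equations we use.

\emph{Suppose that (T2) fails.} Let $Q$ be a quotient of $B\le\Alg$ with a central congruence $0<\mu<1$. We write $\hat a$ for the image of $a\in B$ in $Q$. Let $K$ be a nontrivial class of $\mu$, with zero $o$. By Fact~\ref{fact:comm}(b), the map $\partial(p,q)=\dd(p,q,o)$ is a homomorphism from $\mu\le Q^2$ to $K$, and $\partial(q,q)=o$. For fixed $q$, it takes every value $\kappa\in K$. Indeed, $p=\dd(\kappa,o,q)$ is $\mu$-related to $q$, and
\[
\partial(p,q)=\dd\bigl(\dd(\kappa,o,q),\dd(o,o,q),\dd(o,o,o)\bigr)
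=\dd\bigl(\dd(\kappa,o,o),\dd(o,o,o),\dd(q,q,o)\bigr)=\kappa .
\]

Require exogenously that $x_1,y_1,x_2,y_2$ lie in $B$, that their images lie in a common $\mu$-class, and that $v_i=u_i+\partial(\hat x_i,\hat y_i)$ for $i=1,2$. Choose $a_1,a_2\in B$ with images in different $\mu$-classes. The assumptions are those in $X_1$ and $X_2$, where $X_i=\{x_i=a_i,\ y_i=a_i\}$.

Every consistent set is contained in some $X_i$. The set $X_i$ closes edge $i$. It leaves the other edge $j$ open, since we can put $y_j=a_i$ and choose $x_j$ to obtain any value of $\partial$. Finally, $\{y_1=a_1\}$ leaves edge $1$ open: put $x_2=y_2=a_1$ and choose $x_1$ in the same way.

\emph{Suppose that (T2) holds and (T3) fails.} Take a counterexample $S$, and $(a_1,a_2)\in(B_1\times B_2)\sm S$. Require $S(x_1,x_2)$ and $v_i=u_i+\varphi_i(x_i)-\varphi_i(a_i)$ for $i=1,2$. The assumptions $x_1=a_1$ and $x_2=a_2$ conflict, and each closes its own edge. By Lemma~\ref{lem:fiber}(b), the image of $S$ in $B_1\times K$ is the full product. So $x_1=a_1$ leaves edge $2$ open. Symmetrically, $x_2=a_2$ leaves edge $1$ open, and the empty set leaves both open.
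\end{proof}

\subsection{Languages that are not Taylor}

Here the propositional argument applies (cf.\ \cite{EG}).

\begin{proposition}\label{prop:sigma}
If $\Alg$ is not Taylor, then $\CDP(\Lang)$ is $\Sigma_2^p$-hard.
\end{proposition}

\begin{proof}
Let $\pi$ map some $B\le\Alg$ onto the algebra on $\{0,1\}$ whose operations are projections. By Remark~\ref{rem:pp}, we can impose any clauses of width three on the $\pi$-values of signals, and hence any Boolean formula, using auxiliary signals. If signals are constrained only through $\pi$, an assumption $x=c$ with $\pi(c)=1$ has the effect of making $x$ true.

Given $\exists\bar p\,\forall\bar q\,\psi$, impose $a_i\to p_i$ and $b_i\to\neg p_i$ for all $i$, and $z\to\neg\psi$. Assume all the $a_i$, all the $b_i$, and $z$. A set of assumptions omitting $z$ is consistent iff it describes a partial assignment to $\bar p$. Adding $z$ gives a conflict iff that partial assignment makes $\psi$ valid. So the assumption on $z$ is a cause iff the sentence is true.
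\end{proof}

\section{Actual Causes from Matroid Circuits}\label{sec:alg}

In Sections~\ref{sec:large}--\ref{sec:algorithm}, $\Lang$ is tame, and $k$ and $P$ are as in Fact~\ref{fact:par}. We show that large conflicts are linear after a few assumptions have been fixed, and that linearly independent assumptions never conflict.

\subsection{Large conflicts are linear}\label{sec:large}

A tuple $\bar c$ is a \emph{near miss} of an $n$-ary relation $S$ if $\bar c\notin S$ but, for each $i$, some $\bar s^{\,i}\in S$ differs from $\bar c$ only in position $i$. The values assumed in a nonempty minimal conflict form a near miss of the corresponding projection of the solution set. Given maps $\varphi_i$ on the coordinates, we write $\varphi$ for their product.

\begin{lemma}\label{lem:linear}
Let $n\ge k$, let $B_1,\dots,B_n\le\Alg$, and let $\bar c$ be a near miss of a subdirect $S\le\prod_l B_l$. Suppose that, for some $i\ne j$,
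\begin{equation}\label{eq:noshrink}
\{s_i\mid \bar s\in S,\ s_j=c_j\}=B_i .
\end{equation}
Then there are homomorphisms $\varphi_l$ from the $B_l$ onto nontrivial simple affine algebras such that $\varphi(\bar c)$ is a near miss of $\varphi(S)$.
\end{lemma}

\begin{proof}
Let $R$ be maximal among the subalgebras of $\prod_l B_l$ that contain $S$ and omit $\bar c$. Fix $l$, and view $R$ as a binary relation between coordinate $l$ and the remaining ones. Write $\bar c=(c_l,\bar c')$ accordingly. The subalgebra $R\circ R^{-1}\circ R$ contains $R$. If it contained $\bar c$, there would be tuples
\[
(a,\bar c'),\quad(a,\bar b),\quad(c_l,\bar b)
\]
in $R$. Apply $P$ to these three, followed by $\bar s^{\,l}$ and by $\bar s^{\,m}$ for $k-1$ distinct indices $m\ne l$. The first identity of Fact~\ref{fact:par} applies in coordinate $l$, and the second in all other coordinates. The result is $\bar c\in R$, a contradiction. So $R\circ R^{-1}\circ R=R$, by maximality.

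Consequently, two elements of $B_l$ with a common completion in $R$ have the same completions, and this defines a congruence of $B_l$. Let $\varphi_l\colon B_l\to K_l$ be the quotient map, and let $\bar R=\varphi(R)$. Changing one coordinate at a time shows that $R=\varphi^{-1}(\bar R)$. So $\varphi(\bar c)$ is a near miss of both $\bar R$ and $\varphi(S)$, and each $K_l$ is nontrivial. Moreover, each coordinate of a tuple in $\bar R$ is determined by the others. It remains to show that each $K_l$ is simple and affine.

Let $\eta_l$ be the kernel of the projection $\bar R\to K_l$. Call two indices $l\ne m$ \emph{linked} if $\eta_l\vee\eta_m=1$. For linked indices, put $\lambda=\bigwedge_{r\ne l,m}\eta_r$. Since each coordinate is determined by the others, $\lambda\wedge\eta_l=\lambda\wedge\eta_m=0$. By Fact~\ref{fact:comm}(a),
\[
[\lambda,1]=[\lambda,\eta_l]\vee[\lambda,\eta_m]=0 .
\]
The tuples $\varphi(\bar s^{\,l})$ and $\varphi(\bar s^{\,m})$ are $\lambda$-related, and differ in both coordinates $l$ and $m$. So $\lambda$ induces nonzero central congruences on $K_l$ and $K_m$. By Lemma~\ref{lem:fiber}(a), both are simple and affine.

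By (\ref{eq:noshrink}), one class of $\eta_j$ meets every class of $\eta_i$, so $i$ and $j$ are linked. Thus $\eta_i$ and $\eta_j$ are distinct maximal congruences with affine quotients. If another index $l$ were linked with neither, we would have $\eta_l\le\eta_i\wedge\eta_j$. Then $K_l$ would have two congruences with nontrivial affine quotients, against Lemma~\ref{lem:fiber}(a). So every index is linked with some other index.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $B_1,\dots,B_n\le\Alg$ have homomorphisms $\varphi_i$ onto the same nontrivial affine algebra $K$. If $S\le\prod_iB_i$ is subdirect and $\varphi(S)=K^n$, then $S=\prod_iB_i$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Let $b\in B_1$. By Lemma~\ref{lem:fiber}(b), the image of $S$ in $B_1\times K^{n-1}$ is the full product, so $S[b]$ maps onto $K^{n-1}$. By (T3), $S$ projects onto $B_1\times B_i$ for each $i>1$, so $S[b]$ is subdirect in $\prod_{i>1}B_i$. By induction, $S[b]=\prod_{i>1}B_i$.
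\end{proof}

\subsection{Violated circuits}

We recall the linear algebra behind simple affine algebras.

\begin{lemma}\label{lem:modules}
\begin{enumerate}[(a)]
\item If a subalgebra $L$ of a product of nontrivial simple affine algebras has a near miss in that product, then these algebras are all isomorphic.
\item A nontrivial simple affine algebra $K$ is a vector space over a finite field $\mathbb{F}$, in such a way that every $L\le K^n$ is the solution set of a system of equations $\sum_i w_ix_i=\kappa$, with $w_i\in\mathbb{F}$ and $\kappa\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:comm}(c,d), the product is a module over the ring generated by the coefficients of its operations, which acts coordinatewise. Its subalgebras are the cosets of submodules. The coordinate algebras are simple modules, and module isomorphisms between them are algebra isomorphisms.

For (a), group the coordinates by the isomorphism type of their modules. A submodule is the product of its projections to these groups, and so is each of its cosets. If there were two or more groups, a near miss would lie in each projection of $L$, and hence in $L$.

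For (b), the module endomorphisms of $K$ form a finite field $\mathbb{F}$, by the theorems of Schur and Wedderburn. Every quotient of the module $K^n$ is a power of $K$. So every submodule is an intersection of kernels of homomorphisms $K^n\to K$, and these have the form $\sum_i w_ix_i$.
\end{proof}

Fix $K$ as in (b), a subalgebra $L\le K^E$, and a \emph{target} $\bar\kappa\in K^E$. Let $U$ be the space of vectors $w\in\mathbb{F}^E$ for which $\sum_e w_ex_e$ is constant on $L$. The minimal nonempty supports of vectors in $U$ are the circuits of a matroid on $E$ \cite{Oxley}. Each circuit has a vector that is unique up to scaling. The vectors of $U$ supported in a set $J$ are spanned by those of the circuits inside $J$.

Define an $\mathbb{F}$-linear map $\delta\colon U\to K$ by $\delta(w)=\sum_e w_e(\kappa_e-x_e)$, for any $\bar x\in L$. A circuit is \emph{violated} if $\delta$ is nonzero on its vector. Applying Lemma~\ref{lem:modules}(b) to the projection $L_J$ of $L$ onto $J$, we obtain:
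\begin{enumerate}
\item[(M1)] $J$ is independent iff $L_J=K^J$.
\item[(M2)] $J$ contains a violated circuit iff the restriction of $\bar\kappa$ to $J$ is not in $L_J$.
\end{enumerate}
Recall that two distinct elements of a matroid are in the same \emph{component} iff some circuit contains both.

\begin{lemma}\label{lem:matroid}
An element $t$ lies in a violated circuit iff its component contains a violated circuit.
\end{lemma}

\begin{proof}
One direction is immediate. For the other, let $C$ be a violated circuit in the component, with vector $w$, and suppose that $t\notin C$. Among the circuits that contain $t$ and meet $C$, choose $C'$ with $C'\sm C$ minimal. Let $w'$ be its vector.

We claim that every $u\in U$ that is supported in $C\cup C'$ and has $u_t=0$ is a multiple of $w$. Otherwise $u_e\ne0$ for some $e\in C'\sm C$. Subtracting a multiple of $u$ from $w'$ gives a vector that vanishes at $e$ but not at $t$. Its support contains a circuit $Z$ through $t$, and $Z\sm C\subsetneq C'\sm C$. By the choice of $C'$, the circuit $Z$ misses $C$. Then $Z\subsetneq C'$, which is impossible.

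By strong circuit elimination, $C\cup C'$ contains a circuit $C''\ne C'$ through $t$. Scale its vector $w''$ so that $w''_t=w'_t$. By the claim, $w''-w'$ is a nonzero multiple of $w$. So $\delta(w'')\ne\delta(w')$, and $C'$ or $C''$ is violated.
\end{proof}

\subsection{The algorithm}\label{sec:algorithm}

Write each assumption $e$ as $x_e=c_e$. For a consistent set $Y$, let $B_e^Y\le\Alg$ be the set of values that $x_e$ takes in the solutions of $D^x\cup Y$. Call $e\notin Y$ \emph{linear over $Y$} if $c_e\in B_e^Y$ and $B_e^Y$ has a nontrivial affine quotient. By Lemma~\ref{lem:fiber}(a), this quotient is unique and simple. On input $(D,t)$, the algorithm proceeds as follows.

\begin{enumerate}
\item Accept if $t$ belongs to a minimal conflict of size less than $k+|A|$.
\item For each consistent $Y$ with $|Y|\le|A|-2$ over which $t$ is linear, with quotient $K$:
\begin{enumerate}[(a)]
\item Let $E$ consist of the assumptions that are linear over $Y$ with quotient isomorphic to $K$. For $e\in E$, choose a homomorphism $\varphi_e$ from $B_e^Y$ onto $K$.
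\item Let $L=\{(\varphi_e(h(x_e)))_{e\in E}\mid h\text{ is a solution of }D^x\cup Y\}$, with target $(\varphi_e(c_e))_{e\in E}$. Accept if $t$ lies in a violated circuit.
\end{enumerate}
\item Otherwise, reject.
\end{enumerate}

\begin{proposition}\label{prop:alg}
For tame $\Lang$, the algorithm accepts iff $t$ is an actual cause, and it can be run in polynomial time.
\end{proposition}

\begin{proof}
\emph{Soundness.} Step 1 is clearly sound. Let $Z$ be a violated circuit through $t$ in Step 2. By (M2), $Y\cup Z$ is a conflict. The set $Z\sm\{t\}$ is independent. By (M1) and Lemma~\ref{lem:indep}, the solutions of $D^x\cup Y$ project onto $\prod_{e\in Z\sm\{t\}}B_e^Y$. As $c_e\in B_e^Y$ for each $e\in E$, the set $Y\cup(Z\sm\{t\})$ is consistent. So $t$ is a cause.

\emph{Completeness.} Let $C$ be a minimal conflict containing $t$, with $|C|\ge k+|A|$. Choose distinct $e_1,\dots,e_{|A|-1}\in C\sm\{t\}$, and put $Y_r=\{e_1,\dots,e_r\}$. The sets $B_t^{Y_r}$, for $0\le r\le|A|-1$, form a descending chain. Each contains $c_t$, since $Y_r\cup\{t\}$ is a proper subset of $C$. Each also contains another value, given by a solution for $C\sm\{t\}$. So we have $|A|$ sets with sizes between $2$ and $|A|$, and $B_t^{Y_r}=B_t^{Y_{r+1}}$ for some $r\le|A|-2$.

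Put $Y=Y_r$ and $J=C\sm Y$, so that $|J|\ge k$. Let $S\le\prod_{e\in J}B_e^Y$ be the projection of the solutions of $D^x\cup Y$. It is subdirect, and $(c_e)_{e\in J}$ is a near miss of it. Condition (\ref{eq:noshrink}) holds with $i=t$ and $j=e_{r+1}$. By Lemmas~\ref{lem:linear} and~\ref{lem:modules}(a), all members of $J$ are linear over $Y$, with isomorphic quotients, so $J\subseteq E$. By uniqueness, the maps of Lemma~\ref{lem:linear} have the same kernels as those chosen by the algorithm. Hence, by (M2), $J$ contains a violated circuit. That circuit contains $t$, because $C\sm\{t\}$ is consistent.

\emph{Running time.} By Fact~\ref{fact:csp} and Remark~\ref{rem:pp}, we can test consistency in polynomial time, also with added constraints of the form $\varphi_e(x_e)=\kappa$. This implements Step 1, and yields the sets $B_e^Y$ and a solution $h$ of $D^x\cup Y$. There are polynomially many sets $Y$, and the maps $\varphi_e$ come from a fixed finite table.

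The relation $L$ is never listed. If $J$ is independent and $e\notin J$, then $J\cup\{e\}$ is independent iff $\varphi_e(x_e)$ can take more than one value under the constraints $\varphi_f(x_f)=\varphi_f(h(x_f))$, for $f\in J$. So we can compute a basis and its fundamental circuits. The components of the matroid are those of the hypergraph formed by these circuits \cite[Ch.~4]{Oxley}. The vectors of $U$ supported in a component are spanned by those of its fundamental circuits. By Lemma~\ref{lem:matroid}, it suffices to test whether one of the fundamental circuits in the component of $t$ is violated. By (M2), each such test is a consistency test.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Proposition~\ref{prop:alg} gives the decision procedure in (a). To find a contingency set, delete assumptions other than $t$ for as long as some deletion leaves $t$ a cause. What remains is a minimal conflict containing $t$, and the deleted assumptions form a contingency set.

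For any language, one can guess $X$ and test both $X$ and $X\cup\{t\}$ for consistency. This places $\CDP(\Lang)$ in $\Sigma_2^p$, and in NP when $\Alg$ is Taylor. Hardness in (b) follows from Lemma~\ref{lem:sel} and Propositions~\ref{prop:nonmod} and~\ref{prop:mod}. Hardness in (c) is Proposition~\ref{prop:sigma}.

For decidability, the subalgebra of a power of $\Alg$ generated by $m$ tuples can be computed by listing the $m$-ary polymorphisms. So we can list the factors, their congruences, the homomorphisms between them, and the relations in (T3). Centrality in a factor $Q$ is, by the term condition, a property of a subalgebra of $Q^4$ with explicit generators \cite{FM}. Modularity is equivalent to the existence of a chain of Day terms \cite{FM}, which can be sought among the finitely many $4$-ary polymorphisms. Finally, a two-element factor has only projections iff it preserves the one-in-three relation. \qed

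\section{FPT of Responsibility}\label{sec:fpt}

We now fix a nonempty set $N\subseteq A$, and allow only assumptions $x=c$ with $c\in N$. The choice $N=\{0\}$ gives the one-sided normality assumptions of Example~\ref{ex:reiter}. The \emph{responsibility decision problem} $\RDP(\Lang,N)$ asks whether $\rho_D(t)\ge1/k$, where the positive integer $k$ is now the parameter.

Following the distinction between attribute-level and tuple-level causes in \cite[Sec.~7.4]{BS}, we also consider the problem $\CDP_2(\Lang,N)$. It is the causality decision problem in which each endogenous tuple is a conjunction of two assumptions with values in $N$, which are kept or deleted together.

\begin{lemma}\label{lem:abs}
If every $c\in N$ is absorbing, then minimal conflicts have bounded size. Otherwise, there is a switch at some $c\in N$, and minimal conflicts have unbounded size.
\end{lemma}

\begin{proof}
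Let $c$ be absorbing, as witnessed by an $r$-ary $f$. Suppose that a minimal conflict has $r$ assumptions with value $c$. For each of them, take a solution satisfying the rest of the conflict. Applying $f$ to these solutions satisfies the whole conflict, which is impossible. Summing over $c\in N$ gives the bound.

Now let $c\in N$ be non-absorbing. Let $F$ be as in Proposition~\ref{prop:nonmod}, let $\bar a$ list the elements of $A$, and let $\bar c=(c,\dots,c)$ have the same length. The relation $W\le\Alg^{|A|}\times F\times F$ generated by $(\bar c,x,x)$, $(\bar a,x,y)$ and $(\bar c,y,y)$ consists of the triples
\[
\bigl(j(\bar c,\bar a,\bar c),\ j(x,x,y),\ j(x,y,y)\bigr),
\]
for ternary polymorphisms $j$. Suppose that a path joins $x$ to $y$ in $W[\bar c]$. List in order the operations $j$ of its edges, interleaved with the operations $(x,y,z)\mapsto b(x,z)$ for its vertices $b$. This sequence satisfies the hypothesis of Fact~\ref{fact:abs}, a contradiction. So $W$ is a switch at $\bar c$, and Lemma~\ref{lem:one} gives a switch at $c$, which we again call $W$.

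For signals $x_1,\dots,x_n$, let their \emph{chain} be the constraints $W(x_i,w_{i-1},w_i)$, for $1\le i\le n$, with fresh signals $w_i$ and with $w_0=\alpha$, $w_n=\beta$. The chain has no solution with all $x_i=c$. It has one whenever exactly one $x_i$ is $c'$ and the others are $c$. So the $n$ assumptions $x_i=c$ form a minimal conflict.
\end{proof}

\begin{theorem}\label{thm:fpt}
Let $\Lang$ be a finite language on a finite domain $A$, with equality and all constants, and let $\emptyset\ne N\subseteq A$.
\begin{enumerate}[(a)]
\item If $\Alg$ is Taylor and every $c\in N$ is absorbing, then $\RDP(\Lang,N)$ is fixed-parameter tractable, and $\CDP_2(\Lang,N)$ is in PTIME.
\item Otherwise, $\RDP(\Lang,N)$ is W[1]-hard and NP-hard, and $\CDP_2(\Lang,N)$ is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:abs}, minimal conflicts have size at most some constant $b$, also when assumptions are grouped in pairs. By Fact~\ref{fact:csp}, they can all be listed in polynomial time, which solves $\CDP_2$. Branching on a conflict that has not yet been hit produces at most $b^k$ sets, among which are all minimal hitting-sets of size at most $k$. We check whether one of them is a minimal hitting-set containing $t$.

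(b) Here $|A|\ge2$. To any instance we can add an assumption $t$ on a fresh signal, together with an exogenous constant that contradicts it. Then $\rho_D(t)\ge1/(q+1)$ iff the original instance has a diagnosis of size at most $q$. If $\Alg$ is not Taylor, apply this to instances with no other assumptions. Then $t$ is a cause, with responsibility $1$, iff the instance has a solution. By Fact~\ref{fact:csp}, both problems are NP-hard, $\RDP$ already for $k=1$.

Otherwise, Lemma~\ref{lem:abs} gives a switch $W$ at some $c\in N$. We reduce from Multicolored Clique, which is W[1]-hard and NP-hard \cite{Cygan}. Let the color classes be $V_1,\dots,V_p$, and let $E_{ij}=E_{ji}$ be the set of edges between $V_i$ and $V_j$. We may assume that $|V_i|\ge2$ and $E_{ij}\ne\emptyset$. Each vertex and each edge becomes a signal, assumed to be $c$. Impose a chain on each of the sets
\[
V_i,\qquad E_{ij},\qquad (V_i\sm\{v\})\cup\{e\in E_{ij}\mid v\in e\}\qquad(i\ne j,\ v\in V_i).
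\]
Let $q=p+\binom p2$. The $q$ vertices and edges of a multicolored clique meet each of these sets exactly once, so they form a diagnosis. Conversely, every diagnosis meets all these sets. One of size at most $q$ therefore consists of one vertex from each $V_i$ and one edge from each $E_{ij}$. The sets of the third kind force the chosen edges to contain the chosen vertices, so we have a clique. Adding $t$ as above completes the reduction, which runs in polynomial time.

For $\CDP_2$, take the two endogenous tuples $(x_i=c\wedge z_i=c)$, for $i=1,2$, and the constraints
\[
W(x_1,u_1,v_1),\quad W(x_2,u_2,v_2),\quad W(z_1,\alpha,w),\quad W(z_2,w,\beta).
\]
The two tuples conflict, and tuple $i$ closes edge $i$. If tuple $i$ is absent, then edge $i$ is open: satisfy the other tuple, put $z_i=c'$, and let $x_i$ be $c$ for a loop and $c'$ for $(\alpha,\beta)$. This is a selector. The proof of Lemma~\ref{lem:sel} does not depend on the form of the endogenous tuples, so it gives NP-hardness.
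\end{proof}

\begin{corollary}
For all $\Lang$ and $N$ as in Theorem~\ref{thm:fpt}, computing responsibility is either possible in polynomial time or NP-hard under Turing reductions.
\end{corollary}

\begin{proof}
Only case (a) needs an argument. Computing the minimum size of a diagnosis is the valued constraint satisfaction problem with the relations of $\Lang$ as hard constraints and with unit costs for $x\ne c$, where $c\in N$. Repeated costs are expressed using equality. By \cite{KKR} and Fact~\ref{fact:csp}, this problem is polynomial-time solvable or NP-hard. It reduces to responsibility by adding a contradicted assumption, as above. Conversely, for a cause $t$, the number $1/\rho_D(t)$ is the minimum, over the polynomially many minimal conflicts $C$ containing $t$, of the least size of a diagnosis after $C\sm\{t\}$ has been made exogenous.
\end{proof}

\section{Discussion and Conclusions}\label{sec:disc}

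\subsection{Approximating responsibility}

A multiplicative approximation must distinguish responsibility $0$ from positive responsibility. So, when all values may be assumed, languages that are not tame admit no polynomial-time approximation of any ratio, unless P${}={}$NP. For tame languages, the contingency set given by Theorem~\ref{thm:main}(a) achieves ratio $|D^n|$.

\subsection{One-sided assumptions}

The algorithm of Section~\ref{sec:alg} applies to every set $N$ of assumable values. However, the selectors of Section~\ref{sec:hard} may need values outside $N$. For $N\ne A$ we have classified responsibility and $\CDP_2$, but not causality for single assumptions. A version of Fact~\ref{fact:par} that is local to the values in $N$ would be a natural first step.

\subsection{Endogenous constraints}

We have kept the system description exogenous. A faulty constraint can be modeled by guarding it with an abnormality signal, but this changes the language, and allows one signal to guard many constraints. Our results therefore do not classify the finer problem in which arbitrary tuples of $\Lang$ are deleted individually. Nor do they classify responsibility for individual conjunctive queries.

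\medskip
The connection between causes and diagnoses was introduced in \cite{BS} for systems with small conflicts. In the setting studied here, small conflicts are necessary for fixed-parameter tractability of responsibility, unless FPT${}={}$W[1]. Actual causes can be found well beyond that point, and, unless P${}={}$NP, the tame languages mark exactly how far.

\end{document}
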